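# Ritz–Galerkin Approximation of Explosive Parabolic Boundary Control Problems: Convergence on Arbitrary Horizons under a Bound on the Heat Content

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the optimal control of a heat equation with boundary flux $af(w)+u$. The law $f$ is bounded below and, for large arguments, convex and superlinear in a sense that includes powers and exponentials, so states may blow up. There are box constraints on the control and integral state constraints with nonnegative weights, one of which bounds the heat content. The state is discretized in space by finite elements on quasi-uniform meshes, without cutting off $f$ or localizing the minimization.

We assume either that the objective is nondecreasing in the state, or that it is nondecreasing for large states, $f$ behaves like a Sobolev subcritical power, and $a$ is uniformly positive and uniformly continuous. We then enclose the discrete optimal value, at an algebraic rate, between the values of slightly relaxed and slightly tightened exact problems. The error per unit time is independent of the horizon. For convex $f$, a uniformly convex control cost and a Slater point, global discrete minimizers converge strongly to the set of optimal controls, even if the optimal states are unbounded. An example shows that convergence can fail when neither assumption holds.

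**Key words:** Optimal control, nonlinear boundary condition, blow-up, state constraint, Ritz–Galerkin approximation

**AMS subject classification:** 49M25, 35B44, 65M60

## 1 Introduction

Suppose that the state equation of a nonlinear boundary control problem is replaced by its Ritz–Galerkin approximation and the resulting problem is solved to global optimality. We ask whether this approximates an optimal control when the boundary flux can cause thermal runaway.

TRÖLTZSCH [20] proved strong convergence for nonlinear boundary conditions and integral state constraints under a second order sufficient condition. His theorem uses three devices. The horizon is so short that no admissible control causes blow-up. The nonlinearity is cut off outside the range of the exact states. The discrete problem is confined to a small ball around the control to be approximated. If the purpose of the control is to prevent runaway, the first device is unavailable. The second may be unavailable too, since the cheapest safe control can have an unbounded state (Remark 3).

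Error estimates for such state constraints were later obtained by MEIDNER, RANNACHER and VEXLER [16], LUDOVICI, NEITZEL and WOLLNER [15], and LEYKEKHMAN, VEXLER and WAGNER [12]. Semidiscrete semilinear boundary control is treated in [7], and global minima of semilinear elliptic problems in [2]. In these works the state equation is well posed for every admissible control. Explosive control problems were studied at the continuous level by LIONS [14] and by AMANN and QUITTNER [4]. Convergence of numerical blow-up times is known for particular classes of schemes and data; see, for instance, [1], [8]. We know of no error analysis for the Galerkin approximation of an optimal control problem whose optimal state may blow up.

We show that a bound on the heat content can replace all three devices. Under hypothesis (M) or (S) below, every feasible Galerkin trajectory is matched by a bounded exact trajectory with almost the same control and at most slightly larger cost. Conversely, exact trajectories that are feasible with a small margin are matched by Galerkin trajectories. This uses neither a discrete maximum principle nor Gronwall's inequality, so the constants do not depend on the horizon. We obtain an enclosure of the discrete value (Theorem 2). Under further assumptions we obtain strong convergence (Theorem 3) and rates (Theorem 4). Theorem 6 shows that, without (M) or (S), the Galerkin problems can miss a unique global optimum that satisfies the second order sufficient condition.

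The proofs borrow three ideas from the theory of blow-up:

- the continuation of solutions by monotone truncation, due to BARAS and COHEN [5] and developed in [10];
- the concave change of the unknown of BREZIS, CAZENAVE, MARTEL and RAMIANDRISOA [6], of which we need a quantitative version that tolerates errors small only in $L_1$;
- in the subcritical case, the Liouville theorem of QUITTNER [18] and the doubling argument of [17].

Our *model problem* is to minimize

$$F(w,u)=F_0(w)+\int_\Sigma\Lambda(t,\xi,u),\qquad F_0(w)=\int_\Omega\phi(\xi,w(T))+\int_Q\psi(t,\xi,w)+\int_\Sigma\chi(t,\xi,w)\tag{1.1}$$

subject to

$$w_t=\Delta w-w\ \text{ in }Q,\qquad \frac{\partial w}{\partial n}=a(t,\xi)f(w)+u\ \text{ on }\Sigma,\qquad w(0)=w_o,\tag{1.2}$$

$$u_1\le u\le u_2,\qquad (\Phi_i,w(t))_\Omega\le c_i(t)\ \text{ on }[0,T],\quad i=1,\dots,k.\tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. In contrast to [20], the control enters additively. The data are given for all $t\ge0$, and $T>0$ is arbitrary. We always assume the following.

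**(A1)** The functions $u_1\le u_2$ and $0\le a\le1$ are bounded and measurable, and $u_2\le Ma$ for some constant $M$. (This is automatic if $\inf a>0$ or $u_2\le0$.) The $c_i$ are bounded, $w_o$ and the $\Phi_i\ge0$ are Lipschitz, and $\Phi_1\equiv1$.

**(A2)** $f\in C^1(\mathbb R)$ is bounded below. On some interval $[s_0,\infty)$ it is positive and convex, and for some $\kappa\ge1$

$$H(s):=\int_s^\infty\frac{d\tau}{f(\tau)}<\infty,\qquad f'(s)H(s)\le\kappa .$$

**(A3)** All integrands are measurable in $(t,\xi)$. There are $r\ge1$ and $s_1$ such that each $\zeta\in\{\phi,\psi,\chi\}$, as a function of the state, is nonnegative, is nondecreasing on $[s_1,\infty)$, and satisfies

$$\zeta(0)\le C,\qquad|\zeta(s)-\zeta(s')|\le C(1+|s|+|s'|)^{r-1}|s-s'|.$$

On bounded sets of $u$, the function $\Lambda$ is bounded and Lipschitz in $u$, uniformly in $(t,\xi)$.

The quantity $f'H$ is a familiar measure of superlinearity [9]. Assumption (A2) puts no upper limit on the growth. It admits $|s|^q$ with $q>1$, $e^s$, $\exp(e^s)$ and $e^s-s-|s|^3s$. Assumption (A3) admits quadratic tracking of bounded targets. The main results need one of two further hypotheses.

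**(M)** $\phi,\psi,\chi$ are nondecreasing in the state.

**(S)** $a$ is uniformly continuous, $\inf a>0$, and $f(s)/s^q$ has a finite positive limit as $s\to\infty$, where $q>1$ and $(n-2)q<n$.

*Notations.* We write $(\cdot,\cdot)_\Omega$ and $(\cdot,\cdot)_\Gamma$ for the $L_2$ pairings and $\|\cdot\|_2$ for the norm of $L_2(\Sigma)$. We call $(1,w(t))_\Omega$ the *heat content*. With $g$ extended by zero outside $\Sigma$, put

$$\|g\|_*=\sup_t\int_t^{t+1}\!\!\int_\Gamma|g|,\qquad \mathcal N(e)=\int_\Omega\min\{1,|e(T)|\}+\int_Q\min\{1,|e|\}+\int_\Sigma\min\{1,|e|\}.$$

The constants $C,c>0$ do not depend on $T$, on the controls, or on the small parameters $h$ and $\lambda$ introduced below. Constants $C_T$ may depend on $T$.

## 2 Semigroup approach and states beyond blow-up

Replacing $f$ by $f+M'$ and $u$ by $u-M'a$ changes neither the problem nor its Galerkin approximation. For $M'\ge0$ it also preserves the assumptions. We therefore suppose

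$$f\ge1,\qquad u_2\le0,\qquad f'>0\ \text{ on }[s_0,\infty).$$

All controls below belong to $\mathcal U=\{u:u_1-1\le u\le1\}$.

Let $S(t)$ be the Neumann semigroup of $\Delta-1$ and $G(t,\xi,y)$ its kernel. The kernel is symmetric and satisfies

$$0<G\le Ce^{-t}\max\{1,t^{-n/2}\}e^{-c|\xi-y|^2/t},\qquad\int_\Gamma G\,dS_y\le Ce^{-t}\max\{1,t^{-1/2}\}.\tag{2.1}$$

The linear problem with flux $g\in L_\infty(\Sigma)$ has the continuous weak solution $d+Lg$, where

$$d(t)=S(t)w_o,\qquad (Lg)(t,\xi)=\int_0^t\!\!\int_\Gamma G(t-s,\xi,y)g(s,y)\,dS_y\,ds .$$

The operator $L$ is compact from $L_\infty(\Sigma)$ to $C(\bar Q)$. For measurable $E\subset\Sigma$ and $0<\sigma\le1$, splitting the time integral at $t-\sigma$ gives $L1_E\le C\sqrt\sigma+C\sigma^{-n/2}\|1_E\|_*$. Hence

$$\|L1_E\|_\infty\le C\|1_E\|_*^{1/(n+1)}.\tag{2.2}$$

We fix $m$, independent of $T$, such that

$$d+Lg\ge m+1\quad\text{whenever } g\ge u_1-1.\tag{2.3}$$

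Problem (1.2) has a unique local solution, which continues as long as it stays bounded (cf. [3]). We call $v\in C(\bar Q)\cap L_2(0,T;H^1(\Omega))$ a *supersolution with flux $g$* if $v_t-\Delta v+v\ge0$ and $\partial v/\partial n\ge g$ hold weakly. If $g\ge af(v)+u$, then $v$ dominates every bounded solution of (1.2) that starts below it. This is the comparison principle for a Robin condition with bounded coefficient, and it needs no monotonicity of $f$.

**Definition.** For $j\ge s_0$ let $w^j(u)$ solve (1.2) with $f(\min\{w,j\})$ in place of $f(w)$. These functions exist on $[0,T]$, are bounded below by $m+1$, and increase with $j$. The *state* of $u$ is the pointwise limit $w(u)=\lim_j w^j(u)$. We put $F(u)=F(w(u),u)$, extending the integrands to $+\infty$ by their limits.

The state coincides with the usual solution as long as that is bounded. By compactness of $L$ and uniqueness, $u\mapsto w^j(u)$ is sequentially continuous from the weak\* topology of $\mathcal U$ to $C(\bar Q)$. Consequently

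$$u_l\overset{*}{\rightharpoonup}u\quad\Longrightarrow\quad w(u)\le\liminf w(u_l)\ \text{ everywhere in }\bar Q.\tag{2.4}$$

For $|\mu|\le1$ we introduce

$$(P_\mu)\qquad F(u)=\min!,\qquad u_1+\mu\le u\le u_2-\mu,\qquad(\Phi_i,w(u)(t))_\Omega\le c_i(t)-\mu .$$

Its infimum $V(\mu)$, equal to $+\infty$ if no control is feasible, is nondecreasing in $\mu$. The model problem is $(P)=(P_0)$.

**Lemma 1.** *Let $g\ge u_1-1$. If the heat content of $d+Lg$ is at most $\bar c\ge0$ on $[0,T]$, then $\|g\|_*\le C(1+\bar c)$.*

*Proof.* The heat content $y$ satisfies $y'+y=\int_\Gamma g$, so $y\ge-C$. Integrate this identity over an interval of length at most one and use $|g|\le g+C$. □

**Lemma 2.** *Let $y_l=d+Lg_l$, $l=1,2$, with $\|g_1\|_*\le C$ and $g_2\ge u_1-1$. If $0<\sigma\le1$, $\beta\ge0$ and $y_1-y_2\le\beta$ for $t\le T-\sigma$, then*

$$\mathcal N((y_1-y_2)_+)\le C\big((1+T)\beta+\sigma^{1/4}\big).$$

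*Proof.* The integrals over $Q$ and $\Sigma$ are at most $C(T\beta+\sigma)$. At the final time,

$$(y_1-y_2)(T,\xi)\le\beta+\int_{(T-\sigma)_+}^T\int_\Gamma G(T-s,\xi,y)\,(|g_1|+C)\,dS_y\,ds .$$

By (2.1), the last term has integral at most $Ce^{-c/\sqrt\sigma}$ over $\{\operatorname{dist}(\xi,\Gamma)>\sigma^{1/4}\}$. The rest of $\Omega$ has measure at most $C\sigma^{1/4}$. □

## 3 A known Liouville theorem and a universal bound

**Theorem 1 ([18]).** *If $q>1$ and $(n-2)q<n$, then the problem $v_t=\Delta v$ in $\mathbb R\times\mathbb R^n_+$, $\partial v/\partial n=v^q$ on $\mathbb R\times\partial\mathbb R^n_+$, has no positive bounded classical solution.*

We need the usual consequence of this theorem, uniformly in the control and the horizon.

**Lemma 3.** *Under (S), every bounded state $w$ of a control in $\mathcal U$ satisfies*

$$w_+(t,\xi)^{2(q-1)}\le C\big(1+(T-t)^{-1}\big).$$

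*Proof.* Put $A(t)=\max\{1,\max_{[0,t]\times\bar\Omega}w\}$ and $Y=A^{2(q-1)}$. If the claim fails, there are states $w_l$, horizons $T_l$ and times $t_l$ with $Y_l(t_l)>2l(1+(T_l-t_l)^{-1})$.

Starting at $t_l$, replace $t$ by $t+l/Y_l(t)$ as long as this more than doubles $Y_l$. The steps add up to less than $T_l-t_l$, and the process stops because $w_l$ is bounded. We may thus assume

$$A_l:=A_l(t_l)\to\infty,\qquad Y_l\big(t_l+l/Y_l(t_l)\big)\le2Y_l(t_l).$$

By (2.1), all states are uniformly bounded on a fixed initial interval $[0,t_0]$. The maximum principle therefore gives $A_l=w_l(\tau_l,\xi_l)$ with $\xi_l\in\Gamma$ and $t_0\le\tau_l\le t_l$. Put $\ell_l=A_l^{1-q}$ and

$$v_l(s,y)=A_l^{-1}w_l(\tau_l+\ell_l^2s,\ \xi_l+\ell_ly),\qquad -t_0\ell_l^{-2}\le s\le l .$$

These functions and their fluxes $A_l^{-q}(af(A_lv_l)+u_l)$ are uniformly bounded. By local Hölder and energy estimates up to the boundary, a subsequence converges to a bounded weak solution $v\ge0$ of the heat equation in a half space, defined for all times. It satisfies $v(0,0)=1$ and, by (S), $\partial v/\partial n=a_\infty v^q$ with a constant $a_\infty>0$.

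Schauder theory makes $v$ classical. The strong maximum principle and uniqueness of bounded solutions make it positive. A constant multiple of $v$ contradicts Theorem 1. □

## 4 The Ritz–Galerkin scheme

Let $X_h\subset H^1(\Omega)\cap C(\bar\Omega)$ be finite-dimensional spaces containing the constants, with $L_2$ projectors $\Pi_h$. The *approximate problem* $(P^h)$ is to minimize $F(w_h,u)$ over all pairs that satisfy (1.3) with $w_h$ in place of $w$, where $w_h:[0,T]\to X_h$ solves

$$(w_h',v)_\Omega+(\nabla w_h,\nabla v)_\Omega+(w_h,v)_\Omega=(af(w_h)+u,v)_\Gamma\quad\forall v\in X_h,\qquad w_h(0)=\Pi_hw_o.\tag{4.1}$$

Its infimum is denoted by $V_h$. The controls are not discretized, as in [20, Remark 4] and [11].

Let $S_h(t)$ be the discrete semigroup composed with $\Pi_h$, and let $G_h$ be its symmetric kernel. Define $d_h$ and $L_h$ accordingly. Then (4.1) reads $w_h=d_h+L_hg$ with $g=af(w_h)+u$. Since $1\in X_h$, Lemma 1 also holds for $d_h+L_hg$. For fixed $h$ the kernel $G_h$ is bounded, so a solution of (4.1) stays bounded as long as its heat content does.

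We require the following of $D_h=G-G_h$, for some $\gamma,\omega>0$. Section 6 verifies these conditions, with $\gamma=1/5$, for Lagrange elements on quasi-uniform meshes.

**(G1)** $\displaystyle\int_0^\infty e^{\omega t}\Big(\int_\Omega|D_h(t,\xi,y)|\,dy+\int_\Gamma|D_h(t,\xi,y)|\,dS_y\Big)dt\le Ch^\gamma$ for $\xi\in\bar\Omega$.

**(G2)** $\|(S(t)-S_h(t))v\|_\infty\le Ch^\gamma e^{-\omega t}\|v\|_{C^{0,1}(\bar\Omega)}$ for $t\ge0$.

**(G3)** $\displaystyle\int_{\operatorname{dist}(y,\Gamma)>h^\gamma}|D_h(t,\xi,y)|\,dy\le Ch^\gamma e^{-\omega t}$ for $\xi\in\Gamma$, $t>0$.

**Lemma 4.** *For $g\in L_\infty(\Sigma)$, the error $e=(d_h+L_hg)-(d+Lg)$ satisfies*

$$\|e(t)\|_\infty\le Ch^\gamma\big(1+\|g\|_{L_\infty((0,t)\times\Gamma)}\big),\tag{4.2}$$

$$\|e\|_*+\max_{i,t}|(\Phi_i,e(t))_\Omega|+\frac{\mathcal N(e)}{1+T}\le Ch^\gamma(1+\|g\|_*).\tag{4.3}$$

*Proof.* Condition (G2) covers $d_h-d$, and (4.2) then follows from (G1).

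For (4.3), use Fubini's theorem and the symmetry of $D_h$. By (G1), the integrals of $|(L_h-L)g|$ over $(t,t+1)\times\Gamma$ and $(t,t+1)\times\Omega$ are at most

$$Ch^\gamma\int_0^{t+1}e^{-\omega(t-s)_+}\int_\Gamma|g(s)|\,dS\,ds\le Ch^\gamma\|g\|_* .$$

In the same way, (G2) with $v=\Phi_i$ bounds the pairings, and (G3) bounds the integral of $|(L_h-L)g(T)|$ outside a boundary layer of measure $Ch^\gamma$. □

The following local fact is standard. We use it only in remarks and in the counterexample.

**Lemma 5.** *Fix $T$ and a control $u^*\in\mathcal U$ with bounded state. There is an $L_2$ neighbourhood of $u^*$ in $\mathcal U$ on which the states are uniformly bounded and on which, for small $h$, (4.1) is solvable on $[0,T]$ with $\|w_h-w(u)\|_\infty=O(h^\gamma)$ uniformly.*

*Proof.* Take $j>\max w(u^*)+2$. By continuity of $w^j$, we have $w(u)=w^j(u)\le j-1$ near $u^*$. As long as $y(t)=\|(w_h-w(u))(t)\|_\infty\le1$, (2.1) and (4.2) bound $y(t)$ by a fixed multiple of $h^\gamma+\int_0^t(t-s)^{-1/2}y(s)\,ds$. Gronwall's inequality completes the proof. □

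## 5 Convergence of optimal values and controls

Let $R=H^{-1}$, so that $R(\lambda)\to\infty$ as $\lambda\downarrow0$. Since $|H'|\le1$, we have $R(\lambda)+\lambda/2\le R(\lambda/2)$. By (A2), $fH^\kappa$ is nonincreasing, hence

$$f\le CH^{-\kappa},\qquad f'\le\kappa/H\qquad\text{on }[s_0,\infty).\tag{5.1}$$

To a small $\lambda>0$ we attach

$$\eta=\lambda^{\kappa+3},\qquad\delta=\eta^{\kappa r+2},\qquad\varepsilon=\delta^{2n+3}=\lambda^K,\qquad K=(\kappa+3)(\kappa r+2)(2n+3).$$

How small $\lambda$ must be never depends on $T$ in Lemmas 6–9. By (5.1) and convexity,

$$|s|+f(s)\le C\eta^{-\kappa},\qquad|f'(s)|\le C/\eta\qquad\text{on }I:=[m,R(\eta/2)].\tag{5.2}$$

The first lemma is the core of the argument. It produces a bounded exact solution from an approximate one whose defect is small only in $L_1$ and whose maximum is not controlled.

**Lemma 6.** *Let $u_1\le u\le0$, $x\in L_\infty(\Sigma)$, $g=af(x)+u$ and $z=d+Lg$. Suppose that $\|x-z\|_*\le\varepsilon$ and that $z(t_1)\le R(\lambda)$ for some $t_1\in[0,T]$. Then the solution of (1.2) with control $u-\lambda$ and value $z(t_1)$ at time $t_1$ exists on $[t_1,T]$ and is bounded above by $\min\{z+\delta,R(\eta)\}$.*

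*Proof.* Put $R_0=R(\lambda)$. Let $\Psi(s)=s$ for $s\le R_0$, and define $\Psi(s)$ for $s>R_0$ by

$$\int_{R_0}^{\Psi(s)}\frac{d\tau}{f(\tau)-\lambda/2}=\int_{R_0}^s\frac{d\tau}{f(\tau)} .$$

For $s>R_0$ we have $R_0<\Psi(s)<s$ and

$$\Psi'(s)=\frac{f(\Psi(s))-\lambda/2}{f(s)}\in(0,1),\qquad\Psi''(s)=\Psi'(s)\,\frac{f'(\Psi(s))-f'(s)}{f(s)}\le0 .$$

Thus $\Psi$ is concave on $\mathbb R$. With $\Psi'(R_0)=1$,

$$\Psi'(s)f(s)\ge f(\Psi(s))-\lambda/2\qquad\text{for all }s.\tag{5.3}$$

Next we bound $\Psi$. Insert $(f-\lambda/2)^{-1}\ge f^{-1}+\frac\lambda2f^{-2}$ in the definition, whose right side is at most $H(R_0)=\lambda$. Together with (5.1) this gives, for $s>R_0$,

$$H(\Psi)\ge\frac\lambda2\int_{R_0}^\Psi\frac{d\tau}{f^2}\ge c\lambda\big(\lambda^{\kappa+1}-H(\Psi)^{\kappa+1}\big).$$

Whether or not $H(\Psi)\ge\lambda/2$, it follows that $H(\Psi)\ge c\lambda^{\kappa+2}\ge2\eta$. Hence $\Psi\le R(2\eta)$.

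Let $E=\{(t,\xi)\in\Sigma:|x-z|>\delta\}$, $B=\max_If$ and $y=z-\delta$. We shall show that

$$v=\Psi(y)+\delta+B\,L1_E$$

is a supersolution for the control $u-\lambda$. Chebyshev's inequality gives $\|1_E\|_*\le\delta^{2n+2}$. By (2.2) and (5.2), $0\le BL1_E\le C\eta^{-\kappa}\delta^2\le\delta$. Therefore

$$\Psi(y)\le v\le\Psi(y)+2\delta\le\min\{z+\delta,R(\eta)\},\qquad v(t_1)\ge z(t_1).$$

The function $\Theta(s)=\Psi(s-\delta)+\delta$ is concave with $\Theta(0)=0$, so $\Theta(s)\ge s\Theta'(s)$. Testing the equation for $z$ with $\Theta'(z)\varphi$, $\varphi\ge0$, shows that $\Theta(z)$ is a supersolution with flux $\Theta'(z)g$. The single corner of $\Theta$ is handled by one-sided mollification. Consequently $v$ is a supersolution with flux $\Psi'(y)g+B1_E$.

Outside $E$ we have $m\le y\le x\le y+2\delta$. Since $f$ is locally Lipschitz and increases on $[s_0,\infty)$, this gives $f(x)\ge f(y)-C\delta$. By (5.3),

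$$\Psi'(y)f(x)\ge f(\Psi(y))-\lambda/2-C\delta\qquad\text{outside }E.$$

On $E$ we use $\Psi'(y)f(x)\ge0\ge f(\Psi(y))-B$. Moreover, $\Psi'(y)u\ge u$ because $u\le0$. Using $0\le a\le1$ and (5.2), we arrive at

$$\Psi'(y)g+B1_E\ge af(\Psi(y))+u-\frac\lambda2-C\delta\ge af(v)+u-\frac\lambda2-\frac{C\delta}{\eta}\ge af(v)+u-\lambda .$$

By comparison and (2.3), the solution in question stays between $m+1$ and $v$. It therefore exists up to $T$. □

**Lemma 7.** *Let $u,x,g,z$ be as in Lemma 6, with $\|x-z\|_*\le\varepsilon$ and $\|g\|_*\le C$. Let $t_1\le T$ be the largest time such that $z\le R(\lambda)$ on $[0,t_1]$, and suppose that $|x-z|\le\delta$ on $(0,t_1)\times\Gamma$. Then there is a control $\tilde u$ with $|\tilde u-u|\le\lambda$ whose state satisfies $\tilde w\le\min\{z+\delta,R(\eta)\}$. Under (S), moreover,*

$$\mathcal N((z-\tilde w)_+)\le C\sqrt\lambda.\tag{5.4}$$

*Proof.* Before $t_1$ put $\tilde u=u+a(f(x)-f(z))$. Then $|\tilde u-u|\le C\delta/\eta\le\lambda$, and $\tilde w=z$ up to $t_1$. After $t_1$ put $\tilde u=u-\lambda$ and apply Lemma 6.

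Assume (S) and $t_1<T$. Then $\max\tilde w(t_1)=R(\lambda)\ge c\lambda^{-1/(q-1)}$. Since $\tilde w$ is bounded on all of $[0,T]$, Lemma 3 gives $T-t_1\le C\lambda^2$. Lemma 2 with $\beta=0$ yields (5.4). □

To compare costs we use two consequences of (A3). For $\zeta\in\{\phi,\psi,\chi\}$,

$$\zeta(s)\le\zeta(s')+C\eta^{-\kappa r}\min\{1,s-s'\}\qquad\text{if }s\in I,\ s'\le s,\tag{5.5}$$

$$\zeta(s)\le\zeta(s')+C_1\min\{1,s'-s\}\qquad\text{if }m\le s\le s'\le\infty.\tag{5.6}$$

The first follows from the Lipschitz bound if $s-s'\le1$, and from $\zeta(s')\ge0$ otherwise. The second holds because, within $[m,\infty)$, $\zeta$ can decrease only on the bounded interval $[m,s_1]$. Under (M) we take $C_1=0$.

From now on we assume (M) or (S). Whenever $h$ occurs, it is coupled to $\lambda$ by $h^\gamma=\lambda^{K+1}$, unless stated otherwise.

**Lemma 8.** *For every feasible pair $(w_h,u)$ of $(P^h)$ there is a control $\tilde u$ with bounded state that is feasible for $(P_{-\lambda})$ and satisfies*

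$$|\tilde u-u|\le\lambda,\qquad F(\tilde u)\le F(w_h,u)+C(1+T)\sqrt\lambda .$$

*Proof.* Let $g=af(w_h)+u$, $z=d+Lg$ and $e=w_h-z$. The first state constraint and Lemma 1 give $\|g\|_*\le C$. Hence the left side of (4.3) is at most $C\lambda\varepsilon\le\varepsilon$.

Define $t_1$ as in Lemma 7. As long as $t\le t_1$ and $|e|\le\delta$, the values of $w_h$ lie in $I$. Then (4.2) and (5.2) improve the bound to $|e|\le Ch^\gamma\eta^{-\kappa}\le\delta/2$. By continuity, $|e|\le\delta$ on all of $[0,t_1]$.

Lemma 7 with $x=w_h|_\Sigma$ now provides $\tilde u$ and $\tilde w$. Since $\Phi_i\ge0$,

$$(\Phi_i,\tilde w(t))_\Omega\le(\Phi_i,w_h(t))_\Omega+\varepsilon+C\delta\le c_i(t)+\lambda .$$

Finally, $(\tilde w-w_h)_+\le\delta+|e|$ and $(w_h-\tilde w)_+\le|e|+(z-\tilde w)_+$. By (5.4)–(5.6),

$$F_0(\tilde w)\le F_0(w_h)+C(1+T)\eta^{-\kappa r}\delta+C\sqrt\lambda .$$

The control cost changes by at most $CT\lambda$. □

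**Lemma 9.** *Let $0\le\mu\le1$ and let $u$ be feasible for $(P_\mu)$.*

*(a) There is a control $\tilde u$, feasible for $(P_{\mu-\lambda})$, with $|\tilde u-u|\le\lambda$, $w(\tilde u)\le R(\eta)$ and $F(\tilde u)\le F(u)+C(1+T)\sqrt\lambda$.*

*(b) If $\mu\ge3\lambda$, there is a feasible pair $(w_h,u_h)$ of $(P^h)$ with $|u_h-u|\le2\lambda$ and $F(w_h,u_h)\le F(u)+C(1+T)\sqrt\lambda$.*

*Proof.* (a) Write $w=w(u)$ and $w^j=w^j(u)$. By Lemma 1, the fluxes of the $w^j$ are bounded in $\|\cdot\|_*$. By (2.1) and monotone convergence, $w|_\Sigma$ is integrable. Hence $\|(w^j-j)_+\|_*\to0$. If $F_0(w)$ is finite, (5.6) and dominated convergence give $F_0(w^j)\to F_0(w)$.

In either case we can fix $j\ge R(\lambda)$ with $\|(w^j-j)_+\|_*\le\varepsilon$ and $F_0(w^j)\le F_0(w)+\lambda$. Apply Lemma 7 to $z=w^j$ and $x=\min\{w^j,j\}$. Feasibility follows from $\tilde w\le w+\delta$, and the cost estimate from (5.4)–(5.6).

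(b) We give the Galerkin system the exact flux $\tilde g=af(\tilde w)+\tilde u$ and then solve for the control:

$$w_h=d_h+L_h\tilde g,\qquad u_h=\tilde g-af(w_h).$$

This pair satisfies (4.1). By (4.2) and (5.2), $|w_h-\tilde w|\le\delta$ and $|u_h-\tilde u|\le C\delta/\eta\le\lambda$. Since $\tilde u$ is feasible for $(P_{2\lambda})$, the pair is feasible for $(P^h)$. Its cost differs from $F(\tilde u)$ by at most $C(1+T)(\eta^{-\kappa r}\delta+\lambda)$. □

Lemmas 8 and 9(b), together with $3\lambda\le\sqrt\lambda$ and the monotonicity of $V$, prove our main estimate.

**Theorem 2.** *Assume (A1)–(A3), (G1)–(G3), and (M) or (S). Put $\theta=\gamma/(2K+2)$. There are $C,h_0>0$ such that for all $T>0$ and $h\le h_0$*

$$V(-h^\theta)-C(1+T)h^\theta\ \le\ V_h\ \le\ V(h^\theta)+C(1+T)h^\theta .$$

We call the control cost *uniformly convex* if $\Lambda-\frac\nu2u^2$ is convex in $u$ for some $\nu>0$.

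**Theorem 3.** *Under the assumptions of Theorem 2, fix $T$. Let the control cost be uniformly convex and suppose that $V(0+)=V(0)<\infty$. Then $(P)$ is solvable, $(P^h)$ is solvable for small $h$, and $V_h\to V(0)$. For any choice of globally optimal controls $u_h$ of $(P^h)$, the $L_2(\Sigma)$ distance from $u_h$ to the set of globally optimal controls of $(P)$ tends to zero.*

*Proof.* Theorem 2 gives $\limsup V_h\le V(0)$. In particular, $(P^h)$ is feasible for small $h$. By Lemma 1, its feasible states are bounded in $W^{1,\infty}(0,T;X_h)$ for fixed $h$, so the direct method provides a solution.

Let $\tilde u_h$, with state $\tilde w_h$, be associated with $u_h$ by Lemma 8. Consider any subsequence along which $\tilde u_h\overset{*}{\rightharpoonup}u$, and put $w=w(u)$. By (2.4) and Fatou's lemma, $u$ is feasible for $(P)$. Also $\min\{w,\tilde w_h\}\to w$ pointwise, and by (5.6)

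$$F_0(\min\{w,\tilde w_h\})\le F_0(\tilde w_h)+C_1\mathcal N((\tilde w_h-w)_+).$$

Under (M) the last term vanishes. Under (S), fix $\sigma>0$. By Lemma 3 there is a $j$ with $\tilde w_h=w^j(\tilde u_h)$ on $[0,T-\sigma]$ for all $h$. On that interval $\tilde w_h$ converges uniformly to $w^j(u)\le w$. Lemma 2 gives $\limsup\mathcal N((\tilde w_h-w)_+)\le C\sigma^{1/4}$, and $\sigma$ was arbitrary.

In both cases Fatou's lemma yields $F_0(w)\le\liminf F_0(\tilde w_h)$. The control cost is weakly lower semicontinuous, so

$$V(0)\le F(u)\le\liminf F(\tilde u_h)\le\limsup F(\tilde u_h)\le\limsup V_h\le V(0).$$

Thus $u$ is optimal, $F(\tilde u_h)\to F(u)$, and $V_h\to V(0)$ by Lemma 8. Each of the three terms $F_0$, $\int_\Sigma(\Lambda-\frac\nu2u^2)$ and $\frac\nu2\|u\|_2^2$ is lower semicontinuous along the sequence, so each converges. Hence $\tilde u_h\to u$ strongly, and the same holds for $u_h$. □

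**Remark 1.** Since $V$ is monotone, the condition $V(\mu+)=V(\mu)$ fails for at most countably many $\mu$. Moreover, $V$ is differentiable at almost every $\mu>0$ where it is finite. For such $\mu$, Theorem 2 applied to $(P_\mu)$ gives the value error $O(h^\theta)$.

For convex $f$, a Slater condition gives both stability and rates.

**Theorem 4.** *Under the assumptions of Theorem 2, let $f$ be convex on $\mathbb R$ and let $(P_{\mu_0})$ have a feasible control for some $\mu_0>0$. Then $V(0+)=V(0)<\infty$, and the following hold for small $h$.*

*(a) Under (M), $|V_h-V(0)|\le C(1+T)h^\theta$.*

*(b) Under (S), $|V_h-V(0)|\le C_Th^{\theta'}$ for some $\theta'>0$.*

*(c) Under (M), let $\phi,\psi,\chi$ be convex in the state and let the control cost be uniformly convex. Then $(P)$ has a unique optimal control $u^o$, and every globally optimal control $u_h$ of $(P^h)$ satisfies*

$$\|u_h-u^o\|_2^2\le C(1+T)h^\theta .$$

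*In (a) and (c), $C$ and the threshold for $h$ depend on $\mu_0$ but not on $T$.*

*Proof.* Lemma 9(a), with a fixed small parameter, gives a control $\bar u$ that is feasible for $(P_{\mu_0/2})$ and has a state $\bar w\le C$. In particular $V(0)<\infty$.

Let $v$ be feasible for $(P_{-\lambda})$ with bounded state $w$. Put $\alpha=8\lambda/\mu_0$ and $v^\sharp=(1-\alpha)v+\alpha\bar u$. By convexity of $f$ and comparison, the state of $v^\sharp$ satisfies $w^\sharp\le(1-\alpha)w+\alpha\bar w$. Hence $v^\sharp$ is feasible for $(P_{3\lambda})$. Where $w^\sharp>w$, both values lie in $[m,\max\bar w]$ and differ by at most $C\lambda$. Elsewhere (5.6) applies. Thus

$$F(v^\sharp)\le F(v)+C(1+T)\lambda+C_1\mathcal N((w-w^\sharp)_+).\tag{5.7}$$

Under (S) we must estimate the last term. By Lemma 3 and (5.1), $|f'|\le C(1+(T-t)^{-1/2})$ between $w(t)$ and $w^\sharp(t)$. On an interval $[t,t+c\min\{1,T-t\}]$ with $c$ small, (2.1) therefore gives

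$$\sup|w-w^\sharp|\le2\|(w-w^\sharp)(t)\|_\infty+C\lambda .$$

The time $T-\sigma$ is reached in at most $C(1+T+|\ln\sigma|)$ such steps. Up to that time, $|w-w^\sharp|\le C_T\lambda\sigma^{-N}$ for some $N\ge1$. Lemma 2 with $\sigma=\lambda^{1/(N+1)}$ bounds the last term of (5.7) by $C_T\lambda^{1/(4N+4)}$.

Let $\rho=C(1+T)\sqrt\lambda$ under (M) and $\rho=C_T\lambda^{1/(4N+4)}$ under (S). Applying (5.7) to the controls from Lemmas 9(a) and 8, and using Lemma 9(b), we obtain

$$V(3\lambda)\le V(0)+\rho,\qquad V(0)\le V_h+\rho,\qquad V_h\le V(3\lambda)+\rho .$$

This proves $V(0+)=V(0)$, (a) and (b).

For (c), let $u^o$ be any optimal control; one exists by Theorem 3. Apply Lemma 8 to $u_h$ and Lemma 9(a) to $u^o$, followed in both cases by the operation $\sharp$. This gives feasible controls $u',u''$ of $(P)$ with bounded states and costs at most $V(0)+C\rho$. They lie uniformly within $C\lambda$ of $u_h$ and $u^o$, respectively.

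The state of their midpoint lies below the mean of their states. The midpoint is therefore feasible, and

$$V(0)\le F\Big(\frac{u'+u''}2\Big)\le\frac{F(u')+F(u'')}2-\frac\nu8\|u'-u''\|_2^2 .$$

The estimate follows. As it holds for every optimal $u^o$, letting $h\downarrow0$ proves uniqueness. □

**Remark 2.** Suppose in Theorem 3 that the optimal control is unique and has a bounded state. By Lemma 5, the global solutions of $(P^h)$ then also solve the cut-off and localized problem of [20] for small $h$. Local error estimates therefore apply to them, under the hypotheses of those estimates.

The same tools locate blow-up times. Let $T^*(u)$ be the maximal existence time of the bounded solution of (1.2). Let $T_h^*(u)$ be the first time at which the heat content of the solution of (4.1) reaches $h^{-\gamma/2}$. Either may be infinite.

**Corollary 1.** *Assume (A1), (A2), (G1)–(G3) and $\inf a>0$. Neither (M) nor (S) is needed. For small $h$ and all $u_1\le u\le u_2$ on $(0,\infty)\times\Gamma$,*

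$$T^*(u+2h^\theta)\le T_h^*(u)\le T^*(u-h^\theta).$$

*Proof.* Normalize so that $u_2\le-1$, and now take $\lambda=h^\theta$, so that $h^{\gamma/2}=\lambda\varepsilon$. Let $g$ be the Galerkin flux and $z=d+Lg$.

For $T<T_h^*(u)$, Lemmas 1 and 4 give $\|w_h-z\|_*\le Ch^{\gamma/2}\le\varepsilon$. Lemma 6 with $t_1=0$ shows that $T<T^*(u-\lambda)$.

For $T<T^*(u+2\lambda)$, Lemma 6 applied to the exact state of $u+2\lambda$ gives $w(u+\lambda)\le R(\eta)$ on $[0,T]$. As long as $|w_h-z|\le\delta$ and $z\le R(\eta)+\delta$, the function $z$ is the exact state of the control $u+a(f(w_h)-f(z))\le u+\lambda$. Comparison and (4.2) then give $z\le R(\eta)$ and $|w_h-z|\le\delta/2$. These bounds therefore persist up to $T$, and the heat content stays below $C\eta^{-\kappa}<h^{-\gamma/2}$. □

## 6 Discussion of the hypotheses

### 6.1 Conditions (G1)–(G3)

Let $X_h$ consist of continuous piecewise polynomials of fixed degree on quasi-uniform triangulations that fit $\Gamma$ exactly. The following estimates are due to SCHATZ, THOMÉE and WAHLBIN [19]; see also [13, Theorem 2.1].

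**Theorem 5 ([19], [13]).** *We have $\|S_h(t)v\|_\infty+t\|S_h'(t)v\|_\infty\le C\|v\|_\infty$ for $t>0$. If $z$ is a continuous weak solution of the inhomogeneous linear Neumann problem on $[0,3]$, and $z_h$ is its Galerkin approximation with $z_h(0)=\Pi_hz(0)$, then*

$$\max_{t\le3}\|z(t)-z_h(t)\|_\infty\le C|\ln h|\max_{t\le3}\inf_{v\in X_h}\|z(t)-v\|_\infty .$$

**Lemma 10.** *These spaces satisfy (G1)–(G3) with $\gamma=1/5$ and $\omega=1/2$.*

*Proof.* Write $E_h=S-S_h$, with operator norms taken in $L_\infty(\Omega)$.

*Bounded times.* For bounded $g$ and Lipschitz $v$, the functions $(Lg)(t)$ and $S(t)v$ are bounded in $C^{0,1/2}(\bar\Omega)$. Theorem 5 bounds their Galerkin errors by $Ch^{1/4}\|g\|_\infty$ and $Ch^{1/4}\|v\|_{C^{0,1}}$. This gives (G2) and the boundary part of (G1) for $t\le2$.

For $\|v\|_\infty\le1$, the function $\int_0^tS(s)v\,ds$ is bounded in $C^{1,\beta}(\bar\Omega)$ for every $\beta<1$. Hence $\|\int_0^tE_h\|\le Ch^{19/10}$ for $t\le3$. Since $\|E_h'(t)\|\le C/t$, averaging over $(t,t+\tau)$ gives $\|E_h(t)\|\le C(h^{19/10}/\tau+\tau/t)$. The choice $\tau=h^{19/20}\sqrt t$ yields

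$$\|E_h(t)\|\le Ch^{19/20}t^{-1/2},\qquad0<t\le2.$$

This gives the interior part of (G1) for $t\le2$, and (G3) for $h^{3/2}\le t\le2$.

*Large times.* For $1\le\tau\le2$ and small $h$, we have $\|S_h(\tau)\|\le e^{-\tau}+Ch^{19/20}\le e^{-3\tau/4}$. Every $t\ge1$ is an integer multiple of such a $\tau$. Telescoping gives

$$\|S_h(t)\|\le e^{-3t/4},\qquad\|E_h(t)\|\le Ch^{19/20}\,te^{-3t/4}.$$

For $g$ supported in $(0,1)\times\Gamma$ and $l\ge1$,

$$((L-L_h)g)(l+1)=E_h(l)(Lg)(1)+S_h(l)((L-L_h)g)(1).$$

These relations give all three conditions for $t\ge1$.

*Small times.* It remains to prove (G3) for $t\le h^{3/2}$. By (2.1), the contribution of $G$ is smaller than any power of $h$. Let $|v|\le1$ vanish within distance $h^{1/5}$ of $\Gamma$. The nodal vector of $S_h(t)v$ is $\mathbf y=\exp(-t\mathbf M^{-1}\mathbf A)\mathbf M^{-1}\mathbf b$, where $\mathbf M$, $\mathbf A$ and $\mathbf b$ are the mass matrix, the stiffness matrix and the load vector.

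Let $\mathbf Z=\operatorname{diag}(e^{-\beta d_l/h})$, where $d_l$ is the distance of the $l$-th node from $\Gamma$. Both matrices couple only nodes at distance $O(h)$, so in the Euclidean norm

$$|\mathbf Z\mathbf M\mathbf Z^{-1}-\mathbf M|\le C\beta h^n,\qquad|\mathbf Z\mathbf A\mathbf Z^{-1}|\le Ch^{n-2}.$$

Since $\mathbf M\ge ch^n$, a small fixed $\beta>0$ gives $|\mathbf Z\mathbf M^{-1}\mathbf Z^{-1}|\le Ch^{-n}$. Therefore

$$|\mathbf Z\mathbf y|\le Ch^{-n}e^{Ct/h^2}|\mathbf Z\mathbf b|\le Ch^{-n}\exp\big(Ch^{-1/2}-\beta h^{-4/5}\big).$$

The weights are bounded below at the nodes of boundary elements. Thus $S_h(t)v$ is smaller than any power of $h$ on $\Gamma$. □

### 6.2 The alternative (M) or (S)

An exact solution may be able to absorb only a limited amount of heat before it blows up, whereas a Galerkin solution near blow-up can absorb any amount. If the reaction is then switched off, the discrete problem can profit from the spurious heat.

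Take $n=2$, $T=2$, $k=1$ and the spaces of Section 6.1. Let

$$f(s)=1+s^4,\qquad a=1_{\{t\le1\}},\qquad w_o=A,\qquad u_1=-f(A),\qquad u_2=0,\qquad c_1=W,$$

$$F(w,u)=\tfrac12W^{-3/2}\|w(2)-W\|_{L_2(\Omega)}^2+\tfrac12\|u-u_1\|_2^2 .$$

Assumptions (A1)–(A3) hold, and $f$ is convex and subcritical. Hypothesis (M) fails, and (S) fails only because of $a$.

**Theorem 6.** *Let $A$ and then $W$ be sufficiently large. Then the Slater condition of Theorem 4 holds, and $(P)$ has a unique globally optimal control $u^o$. Its state is bounded, the state constraint is inactive, and $F''(u^o)[v,v]\ge\frac12\|v\|_2^2$ for all $v\in L_\infty(\Sigma)$. Nevertheless, globally optimal controls $u_h$ of $(P^h)$ exist for small $h$ and satisfy*

$$\limsup_{h\downarrow0}V_h<V(0),\qquad\liminf_{h\downarrow0}\|u_h-u^o\|_2>0 .$$

*Proof.* All constants in this proof are independent of $W$.

*Choice of $A$.* The constant $A$ is a supersolution for $u_1$, so $u_1$ has a bounded state. If $u\ge-1$, the Gaussian lower bound for $G$ shows that $y(t)=\min_\Gamma w(t)$ satisfies $y(t)\ge A/e+c\int_0^ty^4$ for $t\le1$, with $c$ depending only on $\Omega$. Fix $A$ so large that all these solutions blow up before $t=1$. Let

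$$\mathcal B=\{u_1\le u\le0:\ \|u-u_1\|_2\le r_0\}$$

be a neighbourhood of $u_1$ as in Lemma 5.

*The exact problem.* Suppose that $u_1\le u\le0$ and that $w(u)$ has bounded heat content. Apply Lemma 6 with $t_1=0$ to the truncations, as in the proof of Lemma 9(a). It shows that $u-\lambda$ has a bounded state for all small $\lambda$. Lemma 3 on $[0,1]$ and (2.4) then give $w(u)\le C(1-t)^{-1/6}$ for $t<1$.

The reaction flux of every truncation is thus at most $C(1-t)^{-2/3}$, which is integrable. Hence $|w(u)(2)|$ and the heat content are bounded by a universal constant $C_0$. For $W>C_0$ the state constraint is inactive, and $u_1+\mu_0$ is a Slater point for small $\mu_0$. On the feasible set,

$$F(u)=\tfrac12|\Omega|W^{1/2}+\tfrac12\|u-u_1\|_2^2+O(W^{-1/2}).\tag{6.1}$$

For large $W$, therefore, $F(u)\le F(u_1)$ implies $\|u-u_1\|_2\le r_0/2$.

On $\mathcal B$ the linearized equations have uniformly bounded coefficients. The first and second derivatives $w',w''$ of the state in a direction $v$ satisfy

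$$\|w'\|_2+\|w'(2)\|_{L_2(\Omega)}\le C\|v\|_2,\qquad\|w''(2)\|_{L_1(\Omega)}\le C\|w'\|_2^2 .$$

Thus $F''(u)[v,v]\ge(1-CW^{-1/2})\|v\|_2^2$ on $\mathcal B$. The assertions about $u^o$ follow.

*The discrete problem.* For a constant control $s\in[u_1,0]$ let $J_h(s)=\int_0^1\int_\Gamma f(w_h)$, with $J_h(s)=\infty$ if $w_h$ does not exist on $[0,1]$. The map $J_h$ is continuous into $(0,\infty]$. At finite values this is continuous dependence for ordinary differential equations. At infinite values it holds because a bound on $J_h$ bounds $w_h$ for fixed $h$.

By Lemma 5, $J_h(u_1)\le C$. On the other hand, $J_h(0)\to\infty$. Otherwise Lemmas 4 and 6 would give the control $-\lambda$ a bounded state on $[0,1]$, contrary to the choice of $A$.

Fix a small $\beta\in(0,\frac12)$ and let $W$ be large. For small $h$, the intermediate value theorem gives a constant control with $J_h=\beta W$. By the heat balance, its heat content is at most $\beta W+C\le W$, so it is feasible. The same balance gives

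$$(1,w_h(2))_\Omega\ge e^{-2}\beta W-C .$$

In two dimensions the discrete elliptic solution operator is bounded from $L_2$ to $L_\infty$, uniformly in $h$. By the spectral theorem, so is $S_h(t)$ for $t\ge1$. This means that $\|G_h(t,\cdot,y)\|_{L_2(\Omega)}\le C$ for $t\ge1$. Using (4.2) for the contributions of $w_o$ and $u$, we obtain $\|w_h(2)\|_{L_2(\Omega)}\le C(\beta W+1)$. Consequently

$$V_h\le\big(\tfrac12|\Omega|-e^{-2}\beta+C\beta^2\big)W^{1/2}+C .$$

For small $\beta$ and large $W$, comparison with (6.1) gives $V_h\le V(0)-cW^{1/2}$ for all small $h$.

Discrete minimizers exist as in Theorem 3. By Lemma 5, the discrete cost on $\mathcal B$ is at least $V(0)-o(1)$. Hence $u_h\notin\mathcal B$ for small $h$, and $\|u_h-u^o\|_2\ge r_0/2$. □

**Remark 3.** Unbounded optimal states do occur under the assumptions of Theorem 4(c). Keep the data above, but take $T=1$, $c_1>C_0$ and $F=\frac12\|u\|_2^2$. If the optimal state were bounded, then $u^o\ne0$ by the choice of $A$. By Lemma 5, $(1-\alpha)u^o$ would be feasible and cheaper for small $\alpha>0$, a contradiction.

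**Remark 4.** The exponent $\theta$ is small, and we do not claim that it is sharp. For a positive continuous coefficient $a$, a supercritical or exponential law $f$ and a non-monotone objective, we have neither a convergence proof nor a counterexample.

## References

[1] ACOSTA, G, FERNÁNDEZ BONDER, J, GROISMAN, P, ROSSI, JD (2002) Numerical approximation of a parabolic problem with a nonlinear boundary condition in several space dimensions. Discrete Contin Dyn Syst B 2:279–294.

[2] AHMAD ALI, A, DECKELNICK, K, HINZE, M (2017) Error analysis for global minima of semilinear optimal control problems. arXiv:1705.01201.

[3] AMANN, H (1988) Parabolic evolution equations and nonlinear boundary conditions. J Differential Equations 72:201–269.

[4] AMANN, H, QUITTNER, P (2005) Optimal control problems with final observation governed by explosive parabolic equations. SIAM J Control Optim 44:1215–1238.

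[5] BARAS, P, COHEN, L (1987) Complete blow-up after $T_{\max}$ for the solution of a semilinear heat equation. J Funct Anal 71:142–174.

[6] BREZIS, H, CAZENAVE, T, MARTEL, Y, RAMIANDRISOA, A (1996) Blow up for $u_t-\Delta u=g(u)$ revisited. Adv Differential Equations 1:73–90.

[7] CHRYSAFINOS, K, GUNZBURGER, MD, HOU, LS (2006) Semidiscrete approximations of optimal Robin boundary control problems constrained by semilinear parabolic PDE. J Math Anal Appl 323:891–912.

[8] DEL TESO, F, FERREIRA, R (2024) The Fujita exponent for finite difference approximations of nonlocal and local semilinear blow-up problems. arXiv:2410.10458.

[9] FUJISHIMA, Y, IOKU, N (2018) Existence and nonexistence of solutions for the heat equation with a superlinear source term. J Math Pures Appl 118:128–158.

[10] GALAKTIONOV, VA, VÁZQUEZ, JL (1997) Continuation of blowup solutions of nonlinear heat equations in several space dimensions. Comm Pure Appl Math 50:1–67.

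[11] HINZE, M (2005) A variational discretization concept in control constrained optimization: the linear-quadratic case. Comput Optim Appl 30:45–61.

[12] LEYKEKHMAN, D, VEXLER, B, WAGNER, J (2024) A priori error estimates for optimal control problems governed by the transient Stokes equations and subject to state constraints pointwise in time. arXiv:2407.20702.

[13] LI, B (2015) Maximum-norm stability and maximal $L^p$ regularity of FEMs for parabolic equations with Lipschitz continuous coefficients. Numer Math 131:489–516; arXiv:1309.2495.

[14] LIONS, JL (1983) Contrôle des systèmes distribués singuliers. Gauthier-Villars, Paris.

[15] LUDOVICI, F, NEITZEL, I, WOLLNER, W (2018) A priori error estimates for state-constrained semilinear parabolic optimal control problems. J Optim Theory Appl 178:317–348.

[16] MEIDNER, D, RANNACHER, R, VEXLER, B (2011) A priori error estimates for finite element discretizations of parabolic optimization problems with pointwise state constraints in time. SIAM J Control Optim 49:1961–1997.

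[17] POLÁČIK, P, QUITTNER, P, SOUPLET, P (2007) Singularity and decay estimates in superlinear problems via Liouville-type theorems. Part II: parabolic equations. Indiana Univ Math J 56:879–908.

[18] QUITTNER, P (2020) An optimal Liouville theorem for the linear heat equation with a nonlinear boundary condition. J Dynam Differential Equations; arXiv:2009.13923.

[19] SCHATZ, AH, THOMÉE, V, WAHLBIN, LB (1998) Stability, analyticity, and almost best approximation in maximum norm for parabolic finite element equations. Comm Pure Appl Math 51:1349–1385.

[20] TRÖLTZSCH, F (1994) Semidiscrete Ritz–Galerkin approximation of nonlinear parabolic boundary control problems — strong convergence of optimal controls. Appl Math Optim 29:309–329.
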